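# Below the Conjectured Rate: Cross-Player Elimination for Learning Rationalizable Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An action profile is rationalizable if it survives iterated elimination of dominated actions. Wang, Kong, Bai and Jin (2023) showed how to learn one from $\widetilde O(LNA/\Delta^2)$ noisy plays, where $N$ is the number of players, $A$ the number of actions, $L$ the number of elimination rounds and $\Delta$ the dominance margin. They conjectured that this rate is minimax optimal. We disprove the conjecture for a learner that sees every player's payoff. The disproof needs only two actions per player and holds at every margin. Our algorithm removes a player from the search on evidence taken from *other* players' payoffs, and uses $\widetilde O(L^{4/5}N^{11/10}/\Delta^2)$ plays. This is at most $\widetilde O(N^{19/10}/\Delta^2)$, whereas any learner that reads one payoff per play needs $\Omega(N^2/\Delta^2)$. We also show that $\widetilde\Omega(\sqrt L\,N/\Delta^2)$ plays remain necessary when all payoffs are seen, which improves the known lower bound by a factor of about $\sqrt L$.

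## 1 Introduction

Rationalizability (Bernheim 1984; Pearce 1984) asks each player to avoid dominated actions, then actions that become dominated once those are gone, and so on. Standard no-regret dynamics can take exponentially long to meet this requirement when payoffs must be learned (Wu, Xu and Yao 2021).

The best known method is iterative best response (IBR), due to Wang et al. (2023). It clears one elimination round at a time and tests every action of every player in each round, for a total of $\widetilde O(LNA/\Delta^2)$ plays. The same term is the initialization cost of their algorithms for rationalizable equilibria. They proved a lower bound of $\Omega(NA/\Delta^2)$ and posed the following.

> **Conjecture (Wang et al. 2023).** The minimax sample complexity of finding a $\Delta$-rationalizable profile in games of elimination length $L$ is $\Theta(LNA/\Delta^2)$.

Recent work on lexicographic bandits gives a reason to doubt it. Xue, Wan, Lu and Zhang (2025) compare an algorithm that handles prioritized objectives one after another with one that filters arms through all objectives in every round. The second can discard an arm on evidence from an objective other than the one being decided, and so it can beat the single-objective lower bound. A game has similar structure. Each play returns $N$ payoffs, and the elimination order ranks them by priority. IBR reads only one of them. This leads to our question:

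<p align="center"><i>Can one player's payoff be used to rule out another player's deviation, and does this beat the conjectured rate?</i></p>

We show that it can and does. Our contributions concern games with two actions per player.

- We show that learners that read one payoff per play, as IBR does, need $\Omega(N^2/\Delta^2)$ plays.
- We give an algorithm, **CrossElim**, that needs $\widetilde O(L^{4/5}N^{11/10}/\Delta^2)$ plays. It improves on the conjectured rate by a polynomial factor whenever $L\ge N^{1/2+\varepsilon}$, uniformly in $\Delta$.
- We prove that every learner needs $\widetilde\Omega(\sqrt L\,N/\Delta^2)$ plays. Polynomial dependence on $L$ is therefore unavoidable.

| Result | Payoffs read per play | Length $L$ | $L=\Theta(N)$ |
|---|---|---|---|
| IBR (Wang et al. 2023) | one | $\widetilde O(LN/\Delta^2)$ | $\widetilde O(N^2/\Delta^2)$ |
| Wang et al. (2023) **(lower bound)** | any | $\Omega(N/\Delta^2)$ | $\Omega(N/\Delta^2)$ |
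| Wang et al. (2023) **(conjecture)** | any | $\Theta(LN/\Delta^2)$ | $\Theta(N^2/\Delta^2)$ |
| Theorem 1 **(ours, lower bound)** | one | – | $\Omega(N^2/\Delta^2)$ |
| CrossElim **(ours)** | all | $\widetilde O(L^{4/5}N^{11/10}/\Delta^2)$ | $\widetilde O(N^{19/10}/\Delta^2)$ |
| Theorem 3 **(ours, lower bound)** | all | $\widetilde\Omega(\sqrt L\,N/\Delta^2)$ | $\widetilde\Omega(N^{3/2}/\Delta^2)$ |

*Table 1: Number of plays needed in binary-action games.*

## 2 Preliminaries

There are $N\ge2$ players, each with actions $\{0,1\}$ and an unknown utility $u_i:\{0,1\}^N\to[0,1]$. In one *play*, the learner chooses a profile $z$ and observes a fresh random vector in $[0,1]^N$ with mean $(u_i(z))_{i\in[N]}$. Its coordinates may be correlated. The learner is a coordinator that may pool all observations. The conjecture places no restriction on this.

**Definition 1 (Rationalizability; Wang et al. 2023).** Let $E_0=\emptyset$. An action $a$ of player $i$ belongs to $E_l$ if some mixed action of $i$ earns at least $\Delta$ more than $a$ against every opposing profile that avoids $E_{l-1}$. The *elimination length* is the least $l$ with $E_{l+1}=E_l$. A profile is *$\Delta$-rationalizable* if it avoids every $E_l$.

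With two actions, the dominating mixture can be taken to be the other pure action. A player never loses both actions, since the two inequalities would then hold against a common surviving profile. Hence the length is at most $N$. The learner is given an upper bound $L\le N$ on the length, and $L=N$ is always valid.

**Definition 2 (Levels).** If player $i$ loses an action in round $l$, its *level* is $\ell_i=l$, and $z_i^\star$ is its other action. Otherwise $\ell_i=L+1$. The level of a profile is
$$\rho(z)=\min\{\ell_i:\ \ell_i\le L,\ z_i\ne z_i^\star\},$$
with $\rho(z)=L+1$ if this set is empty.

The goal is to find $z$ with $\rho(z)=L+1$, with probability at least $1-\delta$. We write $\Lambda=\ln(eN/\delta)$.

**Queries.** A query $(z,X)$, where $X\subseteq[N]$, consists of $O(\Lambda/\Delta^2)$ plays. Players outside $X$ follow $z$, and players in $X$ act independently and uniformly at random. For each $i\in X$, the answer $Q(z,X)_i$ is the action of $i$ with the larger estimated payoff. Answers are cached. Lemma 1 shows that we may assume
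$$i\in X,\quad \ell_i\le\min\{\rho(z),L\},\quad \ell_j\ge\ell_i\ \ \forall j\in X\qquad\Longrightarrow\qquad Q(z,X)_i=z_i^\star. \tag{1}$$
We assume nothing about any other answer. We call $a_i(z)=Q(z,\{i\})_i$ the *solo answer* of player $i$.

## 3 Related Work

**Learning rationalizable actions.** Wu et al. (2021) gave the first polynomial guarantee under bandit feedback. Wang et al. (2023) improved it, and their bounds are the best earlier ones that we know. Nisan and Zerah (2026) study learning agents that avoid iteratively dominated actions in pricing games.

**Payoff queries.** Letting many players explore at once is a known device. Goldberg and Roth (2016) use it to find approximate correlated equilibria of binary-action games with logarithmically many queries. It does not apply directly here, because one exploring player who takes an eliminated action can invalidate the comparisons of all later players.

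**Lexicographic bandits.** From Xue et al. (2025) we take the idea of eliminating across objectives, through nested sets whose thresholds loosen layer by layer. Their analysis needs a known priority order and a known trade-off parameter. A game supplies neither, so we need a different elimination rule and use none of their theorems.

**Other tools.** Our rule builds on the standard step of passing to a subhypergraph of large minimum degree. Describing a large set by a few of its certified non-members is in the spirit of hypergraph containers (Balogh, Morris and Samotij 2015; Saxton and Thomason 2015). Our lower bounds use hidden chains, as is common in optimization (Carmon et al. 2020).

## 4 Algorithms

### 4.1 Warm-up: One Payoff at a Time

A *sweep* replaces every $z_i$ by $a_i(z)$ and costs $N$ queries. By (1), it raises $\rho(z)$ unless $\rho(z)=L+1$ already, in which case it preserves it. IBR performs $L$ sweeps. No learner that reads payoffs in this way does substantially better in the worst case.

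**Theorem 1.** *Let $\Delta\le1/4$ and $N\ge100$. Suppose that before each play a learner names one player and then sees only that player's payoff. If it finds a $\Delta$-rationalizable profile with probability $0.9$ in every binary-action game of length $N$, it needs $\Omega(N^2/\Delta^2)$ plays.*

**Remark 1.** The conjectured rate is thus correct for such learners when $A=2$ and $L=N$. Any improvement must use several coordinates of the payoff vector.

### 4.2 Improved Algorithm: CrossElim

Set
$$q=\lfloor(L^2/N)^{1/10}\rfloor,\qquad p=q^6N/L^2,\qquad T=\lceil12L/q\rceil .$$
If $q$ is below a large absolute constant, CrossElim runs IBR. Otherwise it tries to imitate a sweep with about $N/q$ queries, by testing players in groups.

**Votes.** For $U\subseteq[N]$, the procedure $\mathrm{Vote}(z,U)$ uses group size $g=\lceil q|U|/N\rceil\le q$. It orders $U$ at random and covers it by $\lceil|U|/g\rceil$ consecutive blocks of size $g$, wrapping around at the end. It queries each block, and each player takes the answer from the first block that contains it. This is repeated an odd number $\Theta(\Lambda)$ of times, and each player's *vote* is its majority answer. The cost is $O(\Lambda N/q)$ queries.

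A vote can be wrong when the groups contain players of low level. CrossElim turns wrong votes into tests that remove players from the search.

**Filters.** A filter is started from a profile $z$, a search set $S$, and a set $C\subseteq S$ of players whose votes differed from their solo answers. Let
$$k=\lceil q|S|/N\rceil-1,\qquad \sigma=\frac1{12k},\qquad \beta=\frac1{120k^2},\qquad \psi_m=(2m+1)\sigma .$$
Here $k\ge1$, since votes and solo answers agree when groups are singletons. The filter's test is
$$F(X)=\frac1{|C|}\,\bigl|\{j\in C:\ Q(z,X\cup\{j\})_j\ne a_j(z)\}\bigr| .$$
So $F$ scores the players in $X$ by their effect on the payoffs of the players in $C$.

The state of the filter consists of a *region* $V$, a set $H$ of *keys*, and a counter $m$. Initially $V=S$, $H=\emptyset$ and $m=k$. For $y\in V$, define
$$d(y)=\mathbb E\,F(H\cup\{y,y_2,\dots,y_m\}),\qquad w(y)=d(y)\sqrt{|V|/|S|},$$
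where $y_2,\dots,y_m$ are independent and uniform in $V$.

> **Algorithm 1: Filter operations**
>
> **Clean** (called when the filter starts):
> 1. Estimate every $w(y)$, $y\in V$, to within $\sigma/10$, using $O(k^2\Lambda)$ queries for each.
> 2. Call $y$ *low* if its estimate is below $\psi_m-1.8\sigma$.
> 3. If more than $\lfloor\beta|V|\rfloor$ players are low, remove $\lfloor\beta|V|\rfloor$ of them from $V$ and return to line 1. Otherwise remove all low players and stop.
>
> **Absorb** $x\in V$:
> 1. Set $H\leftarrow H\cup\{x\}$ and $m\leftarrow m-1$.
> 2. If $m\ge1$, call Clean. Otherwise *retire* the filter: add to $K$ every $j\in C$ with $Q(z,H\cup\{j\})_j\ne a_j(z)$, and delete the filter.

The set $K$ belongs to the main loop. It holds players certified not to have been settled before the current phase. Filters that have not retired are *live*, and their regions are left out of the search.

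> **Algorithm 2: One phase of CrossElim**
>
> Input: a profile $z$. Start with $K=\emptyset$ and no filters. Repeat for $T$ steps:
> 1. Let $S$ be the set of players outside $K$ and outside all live regions. Obtain votes $v_i$ from $\mathrm{Vote}(z,K)$ and $\mathrm{Vote}(z,S)$.
> 2. With probability $1/q$, **audit**:
>    - Query all $a_i(z)$. Let $U=\{i:a_i(z)\ne z_i\}$ and $M=\{i\in U\cap S:v_i=z_i\}$.
>    - Each live filter whose region meets $U$ absorbs one player from the intersection.
>    - If $M\ne\emptyset$, then with probability $p$ start a filter from $(z,S,\{j\})$, with $j$ uniform in $M$.
>    - Set $z\leftarrow a(z)$ and $K\leftarrow K\cup U$.
> 3. If there is no audit:
>    - Let $P=\{i\in S:v_i\ne z_i\}$. Choose $P'\subseteq P$ of size $\min\{|P|,\lceil N/q\rceil\}$ and query its solo answers. Let $C=\{i\in P':a_i(z)=z_i\}$.
>    - If $P'\ne P$ and $|C|\ge N/(2q)$, start a filter from $(z,S,C)$.
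>    - Simultaneously set $z_i\leftarrow v_i$ on $K$ and $z_i\leftarrow a_i(z)$ on $P'$. Then set $K\leftarrow K\cup(P'\setminus C)$.

CrossElim starts from any profile and runs $\Theta(q+\Lambda)$ phases. Each phase is cut off after $\Theta(\Lambda LN/q^2)$ queries and returns the profile from its last completed step. The hidden constants are absolute and sufficiently large.

**Theorem 2.** *In every binary-action game of elimination length at most $L\le N$, CrossElim returns a $\Delta$-rationalizable profile with probability at least $1-\delta$. The number of plays is*
$$O\!\left(\min\{LN,\ L^{4/5}N^{11/10}\}\cdot\frac{\Lambda^3}{\Delta^2}\right).$$

**Corollary 1.** *For every $\Delta$, $O(N^{19/10}\log^3N/\Delta^2)$ plays suffice with probability $0.9$ in every binary-action game. The conjecture predicts $\Theta(N^2/\Delta^2)$ at $L=N$, and is therefore false.*

**Remark 2.** The margin does not enter the logarithms, so the improvement persists as $\Delta\to0$. The algorithm runs in polynomial time.

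**Cross-player acceleration.** Consider a hidden chain of players. Each wants to switch to action 1 once its predecessors have switched, provided no outsider plays 1. Random groups usually contain outsiders, so votes miss the next player in the chain. A filter built from a missed player first removes almost everyone from the search. As audits supply chain players as keys, the test becomes sharper and the filter releases the chain players. The outsiders stay in its region, and group queries then work. In this example the outsiders' own payoffs were never needed to identify them.

## 5 Lower Bound

Seeing all payoffs does not remove the dependence on $L$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\Delta\le1/4$ and $C_0\ln(N/\Delta)\le L\le N/4$. A learner that succeeds with probability $0.9$ in every binary-action game of length at most $L$ needs*
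$$\Omega\!\left(\sqrt{\frac{L}{\ln(N/\Delta)}}\cdot\frac N{\Delta^2}\right)$$
*plays. This holds even for independent Bernoulli payoffs.*

**Remark 3.** The hard game alters the chain above so that the players who disrupt group queries change along the chain. By the time the learner can identify one set of them, a fresh set has taken effect.

## 6 Conclusion and Future Work

The conjectured rate $\Theta(LNA/\Delta^2)$ fails at every margin, already with two actions per player. Up to logarithmic factors, the worst-case complexity of binary-action games lies between $N^{3/2}/\Delta^2$ and $N^{19/10}/\Delta^2$. For learners that read one payoff per play it is $N^2/\Delta^2$.

We have not determined the exact exponent. Our upper bound does not improve on IBR when $L\le\sqrt N$, and it does not cover more than two actions. It also needs a coordinator, so it says nothing about players who cannot share observations.

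---

## Appendix A: Proof of Theorem 1

Both lower bounds use a standard change of measure (Lattimore and Szepesvári 2020, Chapters 14–15). Run the same learner in a reference game and in a true game, up to a bounded stopping time. For every event $\mathcal A$ determined by that time,
$$\Pr\nolimits_{\rm true}(\mathcal A)\le\Pr\nolimits_{\rm ref}(\mathcal A)+\sqrt{\mathrm{KL}/2}. \tag{2}$$
Here $\mathrm{KL}$ is the expected sum, under the reference law, of the per-play divergences from the reference observation law to the true one. By Jensen's inequality, (2) also holds after averaging over a random game.

**The game.** Draw a uniform ordering $x_1,\dots,x_N$ of the players and an independent uniform $z^\star\in\{0,1\}^N$. Let $D(z)$ be the largest $l$ such that $x_1,\dots,x_l$ all play as in $z^\star$. Player $x_l$ has a Bernoulli payoff with mean $1/2+\Delta$ if $D(z)\ge l$, and mean $1/2$ otherwise. Then $x_l$ has level $l$, and $z^\star$ is the only rationalizable profile.

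Let $h=\lfloor N/(200\Delta^2)\rfloor$. Suppose the learner makes $T_0$ plays. Append $2h$ plays of its output, for a total of $T_1=T_0+2h$. Let $\tau_j$ be the time of the $h$-th play with $D\ge j$. With probability at least $0.9$, we have $\tau_j+h\le T_1$ for all $j$.

**One stage.** Fix $j\le N/2$ and condition on $x_1,\dots,x_j$ and their actions in $z^\star$. In the reference game, every $x_l$ with $l>j$ has mean $1/2$. The reference transcript is independent of the remaining hidden variables.

Stop at $\nu=\min\{\tau_j+h,T_1\}$. At most $2h$ plays up to $\nu$ have $D\ge j$. Under the reference law, each of them

- has $D\ge j+4$ with probability $1/16$;
- reads a player $x_l$ with $j<l\le D$ with probability at most $\sum_{d\ge1}2^{-d}/(N-j)\le2/N$.

Only plays of the second kind contribute to the divergence, and each contributes at most $4\Delta^2$. So $\mathrm{KL}\le16\Delta^2h/N\le0.08$. Markov's inequality and (2) give $\Pr(\tau_{j+4}\le\nu)\le1/8+0.2$.

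**Summation.** The event $\{\tau_j+h\le T_1,\ \tau_{j+4}>\tau_j+h\}$ therefore has probability at least $1/2$. Take $j=0,4,8,\dots$ up to $N/2$. The intervals $(\tau_j,\tau_j+h]$ for which this event occurs are disjoint subsets of $[T_1]$. Hence $T_1\ge Nh/16$, and $T_0=\Omega(N^2/\Delta^2)$. $\square$

## Appendix B: Proof of Theorem 2

We begin with two technical lemmas, proved in Appendix D.

**Lemma 1.** *Consider an algorithm that makes at most $\mathrm{poly}(N)\Lambda^2$ queries. With probability at least $1-\delta/3$, its run coincides with a run on a fixed table $Q$ that satisfies (1) everywhere and is independent of the algorithm's coins.*

We condition on this table from now on. If $q$ is below the absolute constant, then $LN=O(L^{4/5}N^{11/10})$, and $L$ sweeps prove the theorem. So assume that $q$ is large. Note that $q^{10}\le L^2/N\le N$.

**Lemma 2.** *Suppose a filter starts with $\mathbb E F(\{y_1,\dots,y_k\})\ge1/4$ for independent uniform $y_1,\dots,y_k\in S$, and all its estimates have the stated accuracy. Then, whichever players it absorbs:*

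*(a) its region only shrinks, and always has at least $N/(16q^2)$ players;*

*(b) if it retires, then $F(H)\ge1/(12q)$;*

*(c) it makes $O(\Lambda Nq^4)$ queries in total.*

### The target of a phase

Let $\rho_0$ be the level of the phase's input. If $\rho_0=L+1$, put $\rho_1=L+1$. Otherwise let $\rho_1$ be the least integer $l>\rho_0$ for which one of the following holds:

- $l=L+1$;
- $l-\rho_0\ge L/q$;
- more than $N/(6q)$ players have level in $[\rho_0,l)$.

Then $\rho_1-\rho_0\le L/q+1$. Also, for every $l<\rho_1$, at most $N/(6q)$ players have level in $[\rho_0,l)$. Write $\bar\rho(z)=\min\{\rho(z),\rho_1\}$.

### The idealized run

For $i\in S$, let
$$e_i=\Pr\bigl[Q(z,\{i,y_1,\dots,y_k\})_i\ne a_i(z)\bigr],$$
where $k=\lceil q|S|/N\rceil-1$ and the $y$'s are independent and uniform in $S$. We analyze a run in which any vote or estimate that violates one of the following conditions is overwritten by the correct value.

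- **(V1)** If $i\in K$, $\ell_i\le\rho(z)$ and $\ell_i<\rho_1$, then $v_i=z_i^\star$.
- **(V2)** If $i\in S$ and $e_i\le1/4$, then $v_i=a_i(z)$.
- **(V3)** Every estimate in Clean is accurate to within $\sigma/10$.

By (V2), every $j$ in a new filter's set $C$ has $e_j>1/4$. So Lemma 2 applies to every filter. A new region lies in the current $S$, and at most one filter starts per step. Live regions are therefore disjoint, and at most
$$G=16q^2$$
filters are live at any time.

**Lemma 3.** *In the idealized run, $\bar\rho(z)$ never decreases during a phase, and all keys and all members of $K$ have level at least $\rho_0$.*

**Proof.** We argue by induction on the steps. A player with $\ell_i<\bar\rho(z)$ currently plays $z_i^\star$. Its action is reset only to a solo answer or to a vote on $K$. Both equal $z_i^\star$, by (1) and (V1). So $\bar\rho$ does not decrease.

If $a_i(z)\ne z_i$, then (1) forces $\ell_i\ge\rho(z)\ge\rho_0$. This covers all keys, and all players added to $K$ from $U$ or $P'\setminus C$.

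Finally, suppose a retiring filter adds $j$ to $K$. The filter's stored profile and all its keys have level at least $\rho_0$. If $\ell_j<\rho_0$, then (1) makes both compared answers equal to $z_j^\star$. This contradicts the rule for adding $j$. $\square$

**Lemma 4.** *The actual and idealized runs coincide with probability at least $1-\delta/3$.*

**Proof.** We bound the chance that a value is overwritten, given the idealized past. In each repetition of $\mathrm{Vote}(z,U)$, the groupmates of $i$ form a uniform $(g-1)$-subset of $U\setminus\{i\}$.

For (V1), a wrong answer requires a groupmate of level below $\ell_i$. By Lemma 3 and the choice of $\rho_1$, the set $K$ contains at most $N/(6q)$ such players. If $g=1$ there are no groupmates. Otherwise $g-1<q|K|/N$, so the probability is at most
$$\frac{g-1}{|K|-1}\cdot\frac N{6q}\le\frac13 .$$

For (V2), the case $k=0$ is immediate. Otherwise $|S|>kN/q$. The law of the groupmates is within total variation distance $\binom{k+1}2/|S|\le q^2/N\le1/12$ of $k$ independent draws from $S$. So each repetition errs with probability at most $1/3$.

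For (V3), drawing $j\in C$ and $y_2,\dots,y_m\in V$ gives an unbiased $\{0,1\}$-valued estimate of $d(y)$ at the cost of two queries.

In all three cases, Hoeffding's inequality bounds the failure probability by $e^{-c\Lambda}$, where $c$ can be made as large as we wish. There are at most $\mathrm{poly}(N)\Lambda^2$ votes and estimates, so a union bound finishes the proof. $\square$

### Progress in a phase

The next two lemmas concern an idealized phase without the query cutoff.

**Lemma 5.** *Line 3 of Algorithm 2 starts at most $400q^4$ filters in a phase. The expected total number of filters is at most $\Gamma=413q^4N/L$.*

**Proof.** Consider a filter from line 3 that retires. By Lemma 2(b), it identifies at least $|C|/(12q)\ge N/(24q^2)$ players. Each of them was outside $K$ when the filter started and is in $K$ once it retires. So each of them entered $K$ while this filter was live.

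A player enters $K$ once, and at most $G$ filters are live at that moment. Hence at most $GN/(N/(24q^2))=24q^2G$ of these filters retire. At most $G$ others are live at the end. The total is at most $25q^2G=400q^4$.

Line 2 starts at most $Tp/q\le13q^4N/L$ filters in expectation. Since $L\le N$, the second claim follows. $\square$

**Lemma 6.** *With probability at least $1/2$, the phase ends with $\rho(z)\ge\rho_1$. Its expected number of queries is $O(\Lambda LN/q^2)$.*

**Proof.** Call a step *active* if $\rho(z)<\rho_1$ at its start. In an active step, call $b$ a *bottleneck* if $\ell_b=\rho(z)$ and $z_b\ne z_b^\star$. By (1), a bottleneck has $a_b(z)=z_b^\star$.

The value $\bar\rho$ rises if all bottlenecks are corrected, and this can happen at most $L/q+1$ times. An audit corrects every bottleneck, and (V1) corrects those in $K$. So every other active step is of at least one of the following types.

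*Type 1: there is no audit and $P'\ne P$.* Such a step either starts a filter or adds at least $N/(2q)$ new players to $K$. By Lemma 5, there are at most $400q^4+2q$ of these steps.

*Type 2: some bottleneck lies in a live region.* This is determined before the audit coin is tossed. If the step is audited, that filter absorbs a player. Each filter absorbs at most $q$ players. So the expected number of these steps is at most $q^2\Gamma\le413L/q^4$.

*Type 3: some bottleneck $b\in S$ has $v_b=z_b$.* Let $I_t$ be the indicator that step $t$ has this type. Let $\mu_t$ be the size of the set $M$ that an audit at step $t$ would compute. Both are determined before the coin is tossed, and $I_t=1$ implies $b\in M$.

An audit moves all of $M$ into $K$, and $M$ was disjoint from $K$ at the start of the step. Therefore
$$\mathbb E\sum_t\mu_t\le qN. \tag{3}$$

When $I_t=1$, with probability at least $p/(q\mu_t)$ the algorithm starts a filter with $C=\{b\}$ for a bottleneck $b$. We claim that such a filter never retires.

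Each of its keys changes action at a later audit, say at profile $z'$. By (1) and Lemma 3, that key has level at least $\rho(z')\ge\bar\rho(z')\ge\ell_b$. Applying (1) at the stored profile gives $F(H)=0$. Lemma 2(b) then rules out retirement.

At most $G$ such filters can therefore start in the phase, so
$$\mathbb E\sum_{t:\,I_t=1}\frac1{\mu_t}\le\frac{Gq}p. \tag{4}$$
By the Cauchy–Schwarz inequality, (3) and (4),
$$\mathbb E\sum_tI_t\le\sqrt{Gq^2N/p}=4L/q .$$

Adding the counts, and using that $q$ is large and $L\ge q^{10}$, the expected number of active steps is at most $6L/q\le T/2$. By Markov's inequality, with probability at least $1/2$ some step is inactive. Lemma 3 then gives $\rho(z)\ge\rho_1$ from that step onward.

Votes, verifications and audits cost $O(T\Lambda N/q)$ queries in expectation. Filters cost $O(\Gamma\Lambda Nq^4)=O(\Lambda q^8N^2/L)$. Since $q^{10}\le L^2/N$, both terms are $O(\Lambda LN/q^2)$. $\square$

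### Completing the proof

Set the cutoff to four times the expectation bound in Lemma 6. Whatever happened earlier, each phase then reaches its target with probability at least $1/4$. By Lemma 3, no phase lowers the level, even if it is cut off.

The intervals $[\rho_0,\rho_1)$ of successful phases are disjoint. At most $q$ of them have length at least $L/q$. Fewer than $6q$ of them contain the levels of more than $N/(6q)$ players. Every other successful phase ends at level $L+1$. So $7q+1$ successes suffice.

By a Chernoff bound, $\Theta(q+\Lambda)$ phases contain this many successes with probability at least $1-\delta/3$. With Lemmas 1 and 4, the total failure probability is at most $\delta$. The number of plays is
$$O\!\left((q+\Lambda)\cdot\frac{\Lambda LN}{q^2}\cdot\frac{\Lambda}{\Delta^2}\right)=O\!\left(\frac{LN}{q}\cdot\frac{\Lambda^3}{\Delta^2}\right).$$
Since $LN/q=O(L^{4/5}N^{11/10})$, Theorem 2 follows. Corollary 1 is the case $L=N$, $\delta=0.1$. Games of length exactly $N$ exist by Appendix A. $\square$

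## Appendix C: Proof of Theorem 3

**Parameters.** Let
$$\gamma=\lceil\ln(N/\Delta)\rceil,\quad R=\lfloor\sqrt{L/\gamma}\rfloor,\quad B=\lfloor(L-1)/R\rfloor,\quad n=BR,\quad s=32R\gamma,\quad W=B+s.$$
For large $C_0$, we have $L/2\le n<L$ and $W\le34\sqrt{L\gamma}\le N/1000$. Put
$$h=\lceil\Delta^{-2}\rceil,\qquad m=\lfloor Nh/(1000W)\rfloor\ge h .$$

**The game.** Use a uniformly random permutation of the players to choose a chain $x_1,\dots,x_n$ and $R$ colour classes of size $\lfloor N/(4R)\rfloor\ge N/(8R)$. These are all disjoint. For a profile $z$, define

- $|z|$, the number of players who play 1;
- $c(z)$, the least colour among them, or $\infty$ if none is coloured;
- $f(z)$, the largest $l$ such that $x_1,\dots,x_l$ all play 1.

Let
$$D(z)=\begin{cases}\min\{f(z),\,(c(z)-1)B\}&\text{if }|z|>c(z)B+s,\\ f(z)&\text{otherwise.}\end{cases}$$
Payoffs are independent Bernoulli variables. Action 0 has mean $1/2$. Action 1 has mean $1/2+\Delta$ for the players $x_1,\dots,x_{D(z)}$ and mean $1/2-\Delta$ for everyone else.

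Round 1 eliminates action 1 of every player outside the chain. After that, $D=f$ on all surviving profiles. By induction, action 0 of $x_l$ is eliminated by round $l+1$. So the length is at most $n+1\le L$, and the only rationalizable profile is the indicator of the chain, which has $D=n$.

Suppose the learner makes $T_0\le nm$ plays, since otherwise we are done. Append $h+m$ plays of its output, for a total of $T_1\le(n+2)m\le N^2/(500\Delta^2)$. Let $\tau_j$ be the time of the $h$-th play with $D\ge j$. With probability at least $0.9$, we have $\tau_j+m\le T_1$ for all $j\le n$.

**Lemma 7.** *For $0\le j<n$, $\ \Pr(\tau_{j+1}\le\tau_j+m\le T_1)\le0.3$.*

**Proof.** Let $b=\lfloor j/B\rfloor+1$. Condition on $x_1,\dots,x_j$ and on the colour classes $1,\dots,b-1$. At least $N/2$ players remain unrevealed, and their roles are uniformly random.

Define $D_j$ by the formula for $D$, with $f$ replaced by $\min\{f,j\}$ and $c$ replaced by $\min\{c,b\}$. The reference game uses $D_j$ in place of $D$. It depends only on the revealed information, so its transcript is independent of the unrevealed roles.

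Call $z$ *lucky* if $|z|>bB+s$ and $c(z)>b$. Checking the cases $c(z)\le b$ and $c(z)>b$ gives two facts about any $z$ that is not lucky:

1. $D_j(z)=\min\{D(z),j\}$.
2. If $D(z)>j$, then $|z|\le bB+s$. In that case at most $W$ unrevealed players play 1.

Let $\tau_j'$ be the time of the $h$-th play with $D_j=j$, and stop at $\nu=\min\{\tau_j'+m,T_1\}$. Among the plays up to $\nu$, let $Z$ count the lucky ones, and let $Y$ be the sum of $(D-j)_+$ over the others. By fact 1, the event in the lemma implies $Z\ge1$ or $Y\ge h$. We bound both quantities under the reference law.

A lucky profile has more than $s$ unrevealed players playing 1, and none of them has colour $b$. Hence
$$\mathbb E_{\rm ref}Z\le T_1\Bigl(1-\frac1{8R}\Bigr)^s\le T_1e^{-4\gamma}\le\frac{10^{-3}}N .$$

At most $h+m\le2m$ plays up to $\nu$ have $D_j=j$. For such a play with $|z|\le bB+s$, the players $x_{j+1},\dots,x_{j+d}$ all play 1 with probability at most $(2W/N)^d$. Summing over $d\ge1$ and using both facts,
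$$\mathbb E_{\rm ref}Y\le2m\cdot\frac{4W}N\le0.008\,h .$$

The two games differ in $(D-j)_+$ payoff means at a play that is not lucky, and in at most $n$ means at a lucky play. Each difference contributes divergence at most $16\Delta^2$. Thus
$$\mathrm{KL}\le16\Delta^2\bigl(\mathbb E_{\rm ref}Y+n\,\mathbb E_{\rm ref}Z\bigr)\le0.14 .$$
By Markov's inequality and (2), the probability in the lemma is at most $0.009+\sqrt{0.07}<0.3$. $\square$

By Lemma 7, each event $\{\tau_j+m\le T_1,\ \tau_{j+1}>\tau_j+m\}$ has probability at least $0.6$. The corresponding intervals $(\tau_j,\tau_j+m]$ are disjoint, so $T_1\ge0.6nm$. Therefore
$$T_0\ge(0.6n-2)m=\Omega\!\left(\frac{LN}{W\Delta^2}\right)=\Omega\!\left(\sqrt{\frac L\gamma}\cdot\frac N{\Delta^2}\right).\qquad\square$$

## Appendix D: Proof of Technical Lemmas

**Proof of Lemma 1.** In a query with $n_0$ plays, let $\xi$ denote the profile played and $U_i$ the payoff observed by $i$. Answer 1 for player $i$ exactly when the average of $2(2\xi_i-1)U_i$ is positive. This statistic lies in $[-2,2]$ and has mean $\mathbb E[u_i(1,\xi_{-i})-u_i(0,\xi_{-i})]$.

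Under the hypothesis of (1), every player of level below $\ell_i$ is outside $X$ and plays its surviving action. So the mean has the correct sign and magnitude at least $\Delta$. By Hoeffding's inequality, the answer is wrong with probability at most $e^{-n_0\Delta^2/8}$.

Because answers are cached, we may draw the whole table in advance, with independent entries. Correct every answer that violates (1). The two runs agree until the first query whose entry was corrected. Each newly queried entry is of this kind with conditional probability at most $Ne^{-n_0\Delta^2/8}$. Take $n_0=\Theta(\Lambda/\Delta^2)$ and apply a union bound. $\square$

**Proof of Lemma 2.** Let $\pi$ be the average of $d(y)$ over $V$ when $m\ge1$, and let $\pi=F(H)$ when $m=0$. We prove the invariant
$$\Psi:=\pi\sqrt{|V|/|S|}\ \ge\ \psi_m. \tag{5}$$
It holds initially because $\psi_k\le1/4$.

*Removing low players.* A low player has $w(y)<\psi_m-1.7\sigma$. By (5),
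$$\frac{d(y)}\pi\le1-\frac{1.7}{2m+1}\le1-\frac{0.56}m .$$
Suppose we remove low players forming a fraction $\theta\le\beta$ of $V$, and let primes denote the new values. A union bound over the $m$ random coordinates gives
$$\pi'(1-\theta)^m\ \ge\ \pi-m\theta\,\pi\Bigl(1-\frac{0.56}m\Bigr).$$
By Bernoulli's inequality,
$$\frac{\Psi'}\Psi\ge\bigl(1-(m-0.56)\theta\bigr)\bigl(1+(m-0.5)\theta\bigr)\ge1+0.06\,\theta-m^2\theta^2\ge1,$$
where the last step uses $m^2\theta\le1/120$. So removals preserve (5).

*Absorbing a key.* Just before the last removal in Clean, every player that remains has $w(y)\ge\psi_m-1.9\sigma$. That removal lowers $d(y)$ by at most $(m-1)\beta$ and lowers $\sqrt{|V|/|S|}$ by at most $\beta$. Both quantities lie in $[0,1]$, so $w(y)$ falls by at most $k\beta=\sigma/10$.

After Clean, every $y\in V$ therefore has $w(y)\ge\psi_m-2\sigma=\psi_{m-1}$. Absorbing $x$ changes $\Psi$ to $w(x)$ and $m$ to $m-1$. This preserves (5).

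*Conclusions.* For $m\ge1$, (5) and $\pi\le1$ give $|V|\ge\psi_1^2|S|=|S|/(16k^2)$. Since $|S|>kN/q$ and $k\le q$, this proves (a). At $m=0$, (5) gives $F(H)\ge\sigma\ge1/(12q)$, which proves (b).

For (c), part (a) and $q^{10}\le N$ give $\beta|V|\ge1$ for large $q$. So each repetition of Clean that is not its last removes at least $\beta|V|/2$ players. The sum of $|V|$ over all such repetitions is at most $2|S|/\beta=O(k^2N)$. There are at most $k$ last repetitions, and they add at most $kN$ to this sum. Each estimate costs $O(k^2\Lambda)$ queries, and retirement costs at most $2N$. The total is $O(\Lambda Nq^4)$. $\square$
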